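# Extended State Observer Based High-Gain Control of Heterogeneous Vehicle Platoons With Quadratic Drag and Arbitrarily Small Time Headway

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Gu and Dai showed that on-board sensing suffices for $\mathcal L_2$ string stability of identical linear vehicles at any positive time headway. We extend this to every $\mathcal L_p$ norm and to nonlinear third-order vehicles with quadratic drag. Their constant parameters are unknown and may differ arbitrarily within known compact ranges. The leader's velocity and acceleration are bounded, and the actuators do not saturate. For any positive headway we construct one high-gain observer based law, independent of the platoon length. From an equilibrium and without noise, it amplifies neither spacing errors, velocity deviations nor accelerations, for all $1\le p\le\infty$, and it avoids collisions. Sufficiently small unknown input delays are allowed. We also prove closed-loop stability under small noises and initial errors, for this law and for a high-gain tuning of the two-observer law whose analysis Liu et al. left open. Finally, we show that their laws can amplify spacing errors between unequal vehicles.

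## 1. Introduction

A short time headway increases the capacity of a road, but makes it harder to keep disturbances from growing along a platoon. Liu et al. (2021) treated this problem without wireless communication, by estimating the predecessor's acceleration with an extended state observer (ESO). For identical linear third-order vehicles they obtained closed-loop stability and $\mathcal L_2$ string stability of spacing errors at every positive headway. Their stability condition depends on the platoon length. They also stated an extension to small parameter uncertainties, and proposed a two-observer law for nonlinear vehicles, leaving its analysis open.

For linear vehicles, nonnegative impulse responses give peak bounds and collision avoidance (Ioannou and Chien, 1993; Lunze, 2019; Liu, Baldi and Hirche, 2023). Unknown lags can be handled asymptotically by adaptation (Wen et al., 2026). Among nonlinear results, Liu, Li and Gu (2022) bounded the spacing errors under constant spacing, with gain conditions that depend on the position in the platoon. Theodosis et al. (2026) proved $\mathcal L_p$ velocity string stability for double integrators. Their third-order extension uses the exact lag and the predecessor's acceleration. For uncertain second-order vehicles, Berger and Besselink (2024) proved practical velocity string stability. Trakas et al. (2026) included input constraints and proved a link-wise velocity bound, with an additive offset and a lower bound on the headway.

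Spacing errors pose a further difficulty, because their propagation depends on both adjacent vehicles. For heterogeneous platoons, attenuation is therefore often replaced by boundedness (Shaw and Hedrick, 2007). We know of no earlier result that gives gain at most one for spacing errors of unknown, unequal, nonlinear third-order vehicles with a finite-gain on-board law.

In this paper we prove such a result. We assume constant parameters in known compact ranges, quadratic drag, bounded leader motion and no saturation.

(i) For any headway $h>0$, a new law with a sufficiently large gain makes each spacing error a weighted average of past spacing errors of the preceding vehicle, provided the platoon starts at equilibrium and there is no noise. The same holds for velocities and accelerations. This gives string stability in every $\mathcal L_p$ norm. As $h\to0$, a gain of order $h^{-2}$ suffices, and unknown input delays up to a fixed fraction of $h$ are tolerated.

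(ii) The new law and the two-observer law of Liu et al. are locally closed-loop stable and robust to small sensing noises, for large gains independent of the platoon length.

(iii) The earlier laws cannot give (i). In particular, Theorem 4 in the arXiv version of Liu et al. (2021), on uncertain lags, is incorrect as stated.

Section 2 formulates the problem and Section 3 gives the laws. Section 4 states the main results, Section 5 treats the earlier laws, and Section 6 concludes. The proofs are in the appendices.

We write $\|y\|_{p,t}$ for the $\mathcal L_p$ norm of $y$ on $[0,t]$. The symbol $s$ denotes both the Laplace variable and differentiation. Transfer functions act by causal convolution.

## 2. Problem formulation

We use the nonlinear model of Liu et al. (2021), with an added input delay. For $i=1,\dots,N$,

$$
\begin{aligned}
&\dot d_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\\
&m_i(\tau_i\dot a_i+a_i)+C_i(2\tau_iv_ia_i+v_i^2)+m_igf_i=\eta_iT_i(t-\phi_i)/R_i .
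\end{aligned}\tag{1}
$$

Here $d_i,v_i,a_i,T_i$ are the gap, velocity, acceleration and commanded torque, and $g$ is the gravitational acceleration. The unknown constants $m_i,\tau_i,C_i,f_i,\eta_i,R_i$ and $\phi_i\ge0$ are the mass, lag, drag coefficient, rolling resistance, efficiency, tire radius and delay. The spacing error is

$$e_i=d_i-r-hv_i,$$

where $r>0$ is the standstill distance. Follower $i$ measures only $e_i$, $v_i$, $a_i$ and $v_{d,i}=v_{i-1}-v_i$.

**Assumption 1.** The parameters $m_i,\tau_i,\eta_i,R_i$ lie in known compact subintervals of $(0,\infty)$, and $C_i,f_i$ lie in known compact subintervals of $[0,\infty)$.

**Assumption 2.** The leader's velocity is Lipschitz, with $0\le v_0\le\bar v$ and $|a_0|\le\bar a$ for known positive $\bar v,\bar a$.

Put $v^*=v_0(0)$ and $\tilde v_i=v_i-v^*$. There are two objectives.

A. *Closed-loop stability:* without noise, $a_0\to0$ implies $v_i-v_0\to0$ and $e_i\to0$.

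B. *$\mathcal L_p$ string stability:* from equilibrium and without noise, $\|e_i\|_{p,t}\le\|e_{i-1}\|_{p,t}$ for all $i\ge2$, $t\ge0$ and $1\le p\le\infty$.

## 3. Control laws based on extended state observers

Fix arbitrary nominal values $m,\tau,\eta,R>0$ and $C,f\ge0$, and apply the nominal feedback linearization

$$T_i=(R/\eta)\,[\,mu_i+Cv_i(2\tau a_i+v_i)+mgf\,].\tag{2}$$

Define

$$
\begin{aligned}
&b_i=\frac{m_iR_i\eta}{mR\eta_i},\qquad \alpha_i=b_i\tau_i,\qquad \Theta_i=\mathrm e^{-\phi_is},\\
&\Gamma_i(s)=\frac{C_i}{m_i}(\alpha_is+b_i)-\frac Cm(\tau s+1)\Theta_i .
\end{aligned}
$$

Let $u_i^*$ be the constant input that maintains the velocity $v^*$, and let $\tilde u_i=u_i-u_i^*$. By (1) and (2),

$$\Theta_i\tilde u_i=(\alpha_is+b_i)a_i+\Gamma_i\,(v_i^2-v^{*2}).\tag{3}$$

The usual linear model is the case $b_i=1$, $\Gamma_i=0$, $\phi_i=0$. Write $j_i=(u_i-a_i)/\tau$ for the nominal jerk and $\zeta_i=\dot a_i-j_i$ for the unmodeled dynamics.

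**Law I.** Fix $\omega>3/(2h)$ and let $(s+\omega)^5=s^5+l_1s^4+\dots+l_5$. The new law is

$$
\begin{aligned}
\dot{\hat a}_i&=j_i+\hat\zeta_{1,i}+l_1(a_i-\hat a_i),\\
\dot{\hat\zeta}_{n,i}&=\hat\zeta_{n+1,i}+l_{n+1}(a_i-\hat a_i),\qquad n=1,\dots,4,\quad \hat\zeta_{5,i}:=0,\\
u_i&=k\,(6e_i/h+v_{d,i}-2ha_i)-\tau\hat\zeta_{1,i}.
\end{aligned}\tag{4}
$$

The observer is a linear ESO (Han, 1995; Gao, 2003) with several extended states, as in Miklosovic et al. (2006). Adding the vehicle's own acceleration to the regulated error is an idea found in Zhou and Peng (2005).

**Law II.** The two-observer law of Liu et al. (2021) is

$$
\begin{aligned}
\dot z_{1,i}&=z_{2,i}+\beta_1(v_{d,i}-z_{1,i}), & \dot{\hat v}_i&=\hat a_i+\beta_4(v_i-\hat v_i),\\
\dot z_{2,i}&=z_{3,i}+\beta_2(v_{d,i}-z_{1,i})-j_i, & \dot{\hat a}_i&=\hat\zeta_i+\beta_5(v_i-\hat v_i)+j_i,\\
\dot z_{3,i}&=\beta_3(v_{d,i}-z_{1,i}), & \dot{\hat\zeta}_i&=\beta_6(v_i-\hat v_i),
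\end{aligned}
$$

$$u_i=k_pe_i+k_v(v_{d,i}-ha_i)+k_a(z_{2,i}+a_i)-\tau\hat\zeta_i.\tag{5}$$

Except in Section 5, we tune it as follows. Fix $k_a\in\mathbb R$ and $\kappa>1/h$, and set $k_v=k$, $k_p=\kappa k$. Fix the observer gains so that

$$\Delta_1=s^3+\beta_1s^2+\beta_2s+\beta_3,\qquad \Delta_2=s^3+\beta_4s^2+\beta_5s+\beta_6$$

have all their roots in $\operatorname{Re}s<-1/h$.

Both laws have an equilibrium with $v_i=v^*$ and $a_i=e_i=0$. There the estimate of $\zeta_i$ is $-u_i^*/\tau$, $z_{3,i}=u_i^*/\tau$, $\hat v_i=v^*$, and the other observer states vanish.

The two laws have a common form. Let $S=s(s+\beta_1)/\Delta_1$. In deviations from equilibrium, the observer equations give

$$
\hat\zeta_{1,i}=\Big(1-\frac{s^4(s+5\omega)}{(s+\omega)^5}\Big)\zeta_i,\qquad
\hat\zeta_i=\frac{\beta_6}{\Delta_2}\zeta_i,\qquad
z_{2,i}+a_i=(1-sS)a_{i-1}+S\zeta_i .
$$

Hence $\tilde u_i=k\sigma_i+Ha_{i-1}-\tau Q\zeta_i$, where $\sigma_i=\dot e_i+\kappa e_i-ca_i$ and

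$$
\begin{aligned}
&\text{Law I:}&&c=h,\quad \kappa=6/h,\quad H=0,\quad 1-Q=s^4(s+5\omega)/(s+\omega)^5;\\
&\text{Law II:}&&c=0,\quad H=k_a(\beta_2s+\beta_3)/\Delta_1,\quad Q=\beta_6/\Delta_2-k_aS/\tau .
\end{aligned}
$$

In both cases $Q$ is strictly proper and $Q(0)=1$. Eliminating $\tilde u_i$ by (3), we obtain

$$
\begin{aligned}
k\Theta_i\sigma_i&=Y_ia_i+(1-Q)\Gamma_i\,(v_i^2-v^{*2})-\Theta_iHa_{i-1},\\
Y_i&=(1-Q)(\alpha_is+b_i)+\Theta_iQ(\tau s+1).
\end{aligned}\tag{6}
$$

## 4. Stability analysis of vehicle platoon

All design parameters except $k$ are now fixed. The delays are required to satisfy

$$6hk\,\phi_i\le\alpha_i,\qquad i=1,\dots,N.\tag{7}$$

This is no restriction when there is no delay.

Every measurement used in (2), (4) or (5) may carry an additive measurable noise. Let $\rho$ bound all noises and all initial deviations of the followers from equilibrium, including their observer states and torque histories. Let $\rho_\infty$ be the limit superior, as $t\to\infty$, of the largest noise magnitude.

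**Theorem 1.** *Let Assumptions 1 and 2 hold, let $h>0$, and apply Law I or Law II to (1)–(2). There is a $k_0$, and for each $k\ge k_0$ a constant $K$, independent of $N$ and of the individual vehicles, with the following property. If (7) holds and $KN\rho\le1$, then the solution exists for all $t\ge0$, and:*

*(i) Both $v_i(t)$ and $(d_i(t)-r)/h$ stay within distance $Ki\rho$ of $[\inf v_0,\sup v_0]$.*

*(ii) If $a_0(t)\to0$, then $\limsup_{t\to\infty}(|v_i-v_0|+|e_i|)\le Ki\rho_\infty$.*

*(iii) If $v_0$ is constant and there is no noise, the equilibrium is locally exponentially stable.*

The proof is given in Appendix B. For $\rho=0$, part (i) gives $v_i\ge0$ and $d_i\ge r$, so no vehicle reverses or collides.

**Theorem 2.** *In Theorem 1, $k_0$ can be chosen so that the following also holds for every $N$ when $k\ge k_0$, (7) holds and $\rho=0$. Under Law I, each of*

$$y_i=e_i\ \ (i\ge2),\qquad y_i=\tilde v_i\ \ (i\ge1),\qquad y_i=a_i\ \ (i\ge1),$$

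*extended by zero to negative times, satisfies*

$$\|y_i\|_{p,t}\le\|y_{i-1}\|_{p,t},\qquad \inf_{t'\le t}y_{i-1}(t')\le y_i(t)\le\sup_{t'\le t}y_{i-1}(t')\tag{8}$$

*for all $t\ge0$ and $1\le p\le\infty$. Moreover,*

$$\|e_i\|_{p,t}\le\frac{h(h+1/k)}6\,\|a_0\|_{p,t},\qquad i\ge1.\tag{9}$$

*For Law I with $h\le1$ and $\omega=3/h$, one can take $k_0=k_*/h^2$ with $k_*$ independent of $h$. Under Law II, (8) holds for $y_i=\tilde v_i$.*

The proof is given in Appendix C.

**Remark 1.** For linear vehicles the closed loop is linear, so stability is global. Identical lags and $p=2$ then give the conclusion of Liu et al. (2021), with Law I in place of their law.

**Remark 2.** With $k=k_*/h^2$, condition (7) reads $\phi_i\le\alpha_ih/(6k_*)$. This linear order in $h$ is optimal for the guarantee $d_i\ge r$. Indeed, let the leader stop with deceleration $\bar a$. Under any causal law,

$$d_1(\phi_1)\le r+(h-\phi_1)v^*+v^{*2}/(2\bar a),$$

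which is less than $r$ if $\phi_1>h$ and $v^*>0$ is small.

**Remark 3.** Two features of Law I produce (8) for spacing errors. The term $ca_i$ makes $e_i$ close to $ha_i/(s+\kappa)$ for every vehicle. The fourfold zero of $1-Q$ lets us write the vehicle-dependent remainder as an operator that annihilates constants and whose output has zero integral. Such a remainder changes the weights of an average but not their sums.

## 5. Sensitivity of the earlier laws to parameter uncertainties

Let $\phi_i=0$, and let $G_{ei}$ be the transfer function from $e_{i-1}$ to $e_i$ in the linearization at $v^*$. The main law of Liu et al. (2021) is (5) without $-\tau\hat\zeta_i$. We call it the single-observer law.

**Theorem 3.** *Let $k_p,k_v,k_a>0$ be arbitrary, and let $\Delta_1,\Delta_2$ be Hurwitz.*

*(i) For linear vehicles under the single-observer law, $\tau_i-\tau_{i-1}\ge h$ implies $\sup_{s>0}|G_{ei}(s)|>1$. Thus $G_{ei}$ is unstable or has $H_\infty$ norm greater than one.*

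*(ii) For the same vehicles and law, $k_a=1$ and $h<\tau_{i-1}<\tau_i$ imply $G_{ei}(0)=(\tau_i-h)/(\tau_{i-1}-h)>1$.*

*(iii) Under (5), for any $v^*>0$ and any three vehicles with distinct values of $\Gamma_i(0)$, two of them can be ordered so that $|G_{ei}(0)|>1$, possibly with infinite value.*

The proof is given in Appendix D.

**Remark 4.** Theorem 4 in the arXiv version of Liu et al. (2021) asserts $\|G_{ei}\|_\infty\le1$ for uncertain lags and gains $(k_p,k_v,k_a)=k(\mu_p,\mu_v,\mu_a)$. Fix $\mu_p,\mu_v$ and a large observer bandwidth. Their lower bound on $k$ stays bounded as $\mu_a\to0$, so their hypotheses allow $k=1/\mu_a$. Part (ii) is then a counterexample with an arbitrarily small lag mismatch. Their proof uses the transfer function of vehicle $i$ for vehicle $i-1$ as well, which drops the first factor in (D.1). This issue does not affect identical vehicles.

## 6. Conclusion

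One on-board law, common to all followers, gives $\mathcal L_p$ string stability of spacing errors for unknown, unequal vehicles with quadratic drag. The headway can be any positive number if the gain is large and the delays satisfy (7). We have not computed $k_0$ numerically, and the value implied by the proof may be conservative. The exact inequalities concern noise-free motion from equilibrium, and the noise level covered by Theorem 1 is of order $1/N$. Saturation and varying road grade remain to be treated.

## Appendix A. Preliminary lemmas

A *signal* is a locally bounded measurable function on $\mathbb R$ that vanishes near $-\infty$. Derivatives are distributional, and $s^{-1}$ is integration from $-\infty$. A function also denotes multiplication by that function. Products of operators are compositions and need not commute.

For $\nu\ge0$, let $\mathfrak A_\nu$ consist of the operators

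$$(Ay)(t)=\sum_nq_n(t)y(t-\theta_n)+\int_0^\infty\gamma(t,\theta)y(t-\theta)\,d\theta,$$

with distinct lags $\theta_n\ge0$ and finite norm

$$\|A\|_\nu=\sum_n\mathrm e^{\nu\theta_n}\|q_n\|_\infty+\int_0^\infty \mathrm e^{\nu\theta}\|\gamma(\cdot,\theta)\|_\infty\,d\theta .$$

This is a time-varying version of the usual convolution algebra (Desoer and Vidyasagar, 1975). It is a Banach algebra acting on signals, on $\mathcal L_1$ and on $\mathcal L_\infty$. It contains the delays and the proper rational functions with poles in $\operatorname{Re}s<-\nu$.

Let $\mathbf 1$ be the constant function. For a number $\chi$, we say that $A$ has *row sum* $\chi$ if $A\mathbf 1=\chi\mathbf 1$, and *column sum* $\chi$ if $\int Ay=\chi\int y$ for all $y\in\mathcal L_1$. Both sums are additive and multiplicative, and they pass to Neumann series. For a stable transfer function both equal its value at $0$.

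An operator is *averaging* if it is nonnegative and both sums are one. Products of averaging operators are averaging.

If $y_i=Ay_{i-1}$, with $A$ averaging and $y_{i-1}=0$ for $t<0$, then (8) holds. The pointwise bounds and the case $p=\infty$ follow from the row sum. For $p<\infty$, Jensen's inequality gives $|y_i|^p\le A|y_{i-1}|^p$. Truncate $y_{i-1}$ after time $t$ and integrate, using the column sum.

For bounded Lipschitz $q$, write $D_qy=q\dot y$. Let $P$ be a finite sum of delays times strictly proper rational functions in $\mathfrak A_\nu$. Then

$$PD_q=(sP)\,q-P\,\dot q\in\mathfrak A_\nu.\tag{A.1}$$

This operator has row sum zero. If $P(0)=0$, it also has column sum zero.

The first lemma is related to the persistence of dominance under singular perturbations (Ofir et al., 2023). Here we need positivity at every lag.

**Lemma 1.** *Let $0<\lambda<\mu$ and $c_0,c_1>0$. There is $\iota>0$, depending only on these numbers, with the following property. Let $L,F$ be time invariant with $\|L\|_\mu,\|F\|_\mu\le c_1$, and let the impulse response of $LF/(s+\lambda)$ be at least $c_0\mathrm e^{-\lambda t}$ for $t>0$. If $\|A_n\|_\mu\le\iota$ for $n=1,2,3$, then*

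$$(L+A_1)(s+\lambda+A_2)^{-1}(F+A_3)$$

*is nonnegative.*

**Proof.** The map $A\mapsto\mathrm e^{\lambda t}A\,\mathrm e^{-\lambda t}$ preserves positivity, sends $s+\lambda$ to $s$, and is an isometry from $\mathfrak A_\mu$ to $\mathfrak A_\nu$, where $\nu=\mu-\lambda$. We may therefore replace $(\lambda,\mu)$ by $(0,\nu)$.

For $U\in\mathfrak A_\nu$, substituting $y(t-\theta)=y(t)-\int_0^\theta\dot y(t-\theta')\,d\theta'$ gives

$$U=(U\mathbf 1)+U^\flat s,\qquad \|U^\flat\|_\nu\le\|U\|_\nu/\nu .$$

The kernel of $U^\flat$ at lag $\theta$ is minus the total weight of $U$ at lags greater than $\theta$.

If $\iota\le\nu/8$, the map $U\mapsto A_2-U^\flat\circ(U\mathbf 1)$ sends the ball $\|U\|_\nu\le2\iota$ into itself, with Lipschitz constant at most $1/2$. Let $U$ be its fixed point, and put $q=U\mathbf 1$ and $X=U^\flat$. Then

$$s+A_2=(1+X)(s+q),\qquad \|q\|_\infty\le2\iota,\qquad\|X\|_\nu\le2\iota/\nu .$$

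With $w(t)=\exp\int_0^tq$, we have $(s+q)^{-1}=w^{-1}s^{-1}w$. The operator in the lemma thus equals $w^{-1}L's^{-1}F'w$, where

$$L'=w(L+A_1)w^{-1},\qquad F'=w(1+X)^{-1}(F+A_3)w^{-1}.$$

Conjugation by $w$ multiplies the weight at lag $\theta$ by $w(t)/w(t-\theta)$. This factor differs from one by at most $\mathrm e^{2\iota\theta}-1\le(2\iota/\nu)\mathrm e^{\nu\theta}$. Hence $\|L'-L\|_0+\|F'-F\|_0=O(\iota)$.

The kernel of any product $As^{-1}B$ is bounded in absolute value by $\|A\|_0\|B\|_0$. So the kernel of $L's^{-1}F'$ is at least $c_0-O(\iota)$, which is positive for small $\iota$. ∎

The next fact is classical for delay equations (see Győri and Ladas, 1991).

**Lemma 2.** *If $\delta>0$, $0\le3\phi\le\delta$ and $0\le3\mu\delta\le1$, then $J=1/(\delta s+\mathrm e^{-\phi s})$ is averaging, and $\|J\|_\mu\le\|\mathrm e^{-\phi s}J\|_\mu\le3/2$.*

**Proof.** By continuity there is $q\in[1/\delta,3/\delta]$ with $\delta q=\mathrm e^{q\phi}$. Then

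$$\delta s+\mathrm e^{-\phi s}=\delta(s+q)(1-P),\qquad P=q\int_0^\phi\mathrm e^{-(s+q)\theta}d\theta .$$

Here $P$ is nonnegative and $\|P\|_\mu\le\mathrm e^{1/9}(1-\mathrm e^{-1})<1$. The Neumann series shows that $J$ is a nonnegative element of $\mathfrak A_\mu$. Finally, $J(0)=1$ and $\|\mathrm e^{-\phi s}J\|_\mu=\mathrm e^{\mu\phi}J(-\mu)\le1/(1-\mu\delta)$. ∎

We now fix the notation for one follower and omit its index on operators. Factor

$$(s+\kappa)(1+hs)+cs^2=(h+c)(s+\lambda)(s+\lambda').$$

For Law I, $(\lambda,\lambda')=(3/(2h),2/h)$. For Law II, $(\lambda,\lambda')=(1/h,\kappa)$. In both cases $\lambda<\lambda'\le\kappa$. Fix $\mu\in(\lambda,\lambda')$ with all observer poles in $\operatorname{Re}s<-\mu$. Put

$$
\begin{aligned}
&\varepsilon=\frac1k,\qquad \delta=\frac{\varepsilon\alpha_i}{h+c},\qquad J=\frac1{\Theta+\delta s},\qquad W=\frac1{(h+c)(s+\lambda')},\\
&F=(s+\kappa)W,\qquad F_\varepsilon=F+\varepsilon s^2WH,\\
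&\Phi=W(1-Q)\Gamma,\qquad Z=sWY-\frac{\alpha_i(s+\lambda)}{h+c}.
\end{aligned}
$$

From here on, constants in $O(\cdot)$ are independent of $k,i,N$ and the trajectory. For operators, $O(\cdot)$ refers to $\mathfrak A_\mu$ unless stated otherwise.

By (7), $3\phi_i\le\delta$, so Lemma 2 applies for small $\varepsilon$. The transfer functions $Y-\alpha_is$, $Z$ and $\Phi$ are proper and $O(1)$, and $\Phi(0)=0$. Also $F_\varepsilon-F=O(\varepsilon)$ and $F_\varepsilon(0)=F(0)=\lambda$. Since $\kappa\ge\lambda'$, the operator $F-1/(h+c)$ is nonnegative.

**Lemma 3.** *Fix $\Lambda>0$. The following holds for all sufficiently small $\varepsilon$, uniformly over $\|B\|_\mu\le\Lambda$. If $y,\dot y,\psi$ are signals and*

$$(s+\lambda)(\Theta+\delta s)y+\varepsilon s(Z+B)y=\psi,\tag{A.2}$$

*then $y=J\mathcal T\psi$, where*

$$\mathcal T=(1+O(\varepsilon))\,(s+\lambda+O(\varepsilon))^{-1}.\tag{A.3}$$

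*(a) We have $\|J\mathcal T\|_0\le2/\lambda$. The operators $J\mathcal T$, $sJ\mathcal T$ and $s^{-1}J\mathcal TsW$ are $O(1)$ in $\mathfrak A_{\lambda/2}$.*

*(b) If $B\mathbf 1=0$, then $\mathcal T$ has row and column sums $1/\lambda$, and $\mathcal G=J\mathcal TF_\varepsilon\Theta$ is averaging.*

**Proof.** Let $E=\varepsilon(Z+B)J=O(\varepsilon)$ and $y^\circ=(\Theta+\delta s)y$. Then $y=Jy^\circ$, and (A.2) becomes

$$s(1+E)y^\circ+\lambda y^\circ=\psi.\tag{A.4}$$

Put $A=\lambda(1+E)^{-1}-\lambda=O(\varepsilon)$ and $\mathcal R=(s+\lambda+A)^{-1}$. Solving (A.4) for $(1+E)y^\circ$ gives $y^\circ=\mathcal T\psi$ with $\mathcal T=(1+A/\lambda)\mathcal R$. This proves (A.3).

The Neumann series for $\mathcal R$ converges in $\mathfrak A_{\lambda/2}$, and $\|\mathcal R\|_0\le1/(\lambda-\|A\|_0)$. Since $\|J\|_0=1$, the bounds on $J\mathcal T$ follow. The other bounds in (a) follow from $\varepsilon/\delta=O(1)$ and the identities

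$$
\begin{aligned}
sJ\mathcal T&=J\big(1-(\lambda+A)\mathcal R\big)+\frac{1-\Theta J}{\delta\lambda}A\mathcal R,\\
s^{-1}J\mathcal TsW&=\lambda^{-1}J\big(W-(1+E)\mathcal TsW\big).
\end{aligned}
$$

The second identity is obtained by integrating (A.4).

If $B\mathbf 1=0$, then $E\mathbf 1$ is constant. So $\mathbf 1/\lambda$ is the unique bounded solution of (A.4) with $\psi=\mathbf 1$, which gives the row sum. For $\psi\in\mathcal L_1$, integration of (A.4) over $\mathbb R$ gives the column sum. Lemma 1 with $L=1$ and $c_0=1/(h+c)$ shows that $\mathcal TF_\varepsilon$ is nonnegative. Hence $\mathcal G$ is averaging. ∎

## Appendix B. Proof of Theorem 1

**Step 1: the equation of one link.** Fix $i$, and suppose that $v_{i-1}$ is defined for all $t\ge0$. Extend follower $i$ to negative times so that it is at equilibrium for $t\le-1$. On $[-1,0]$, interpolate $v_i$ by a cubic matching $v_i$ and $a_i$ at both ends, and interpolate $d_i$ and the observer states linearly. On this interval define $u_i$ by the control law and, for this link only, put $v_{i-1}=v_i+\dot d_i$.

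Equation (3) and the noise-free observer and controller equations then hold on the whole line, up to additive residuals. The extension and the torque history contribute residuals supported in $[-1,\phi_i]$. The other residuals come from the noises.

Repeating the derivation of (6) adds a term $kn_i$ to its right side, where $n_i$ is a sum of filters in $\mathfrak A_\mu$ applied to the residuals. Suppose that $\rho\le1$ and that $v_i,a_i$ stay in a fixed bounded set. Then $|n_i|\le K_0\rho$, and $|\tilde v_{i-1}|\le K_0\rho$ on $[-1,0)$. If this boundedness holds for all time, then also $\limsup|n_i|\le K_0\rho_\infty$. The constant $K_0$ may depend on $k$ and on that set, but not on $i$ or $N$.

The kinematic relations give

$$s\sigma_i=(s+\kappa)\tilde v_{i-1}-(h+c)(s+\lambda)(s+\lambda')\tilde v_i .$$

Applying $\varepsilon sW$ to (6), we get

$$(s+\lambda)(\Theta+\delta s)\tilde v_i+\varepsilon s\big[Z\tilde v_i+\Phi\,(v_i^2-v^{*2})\big]=F_\varepsilon\Theta\tilde v_{i-1}-sWn_i.\tag{B.1}$$

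**Step 2: bounds independent of $k$.** Suppose that $-1\le v_{i-1}\le\bar v+1$. As long as $|n_i|\le1$, the right side of (B.1) is bounded by a constant $\psi_0$ independent of $k$. Set $V_1=\bar v+2\psi_0/\lambda+1$.

While $|v_i|\le V_1$, equation (B.1) has the form (A.2) with $B=\Phi\circ(v_i+v^*)$. By causality the multiplier may be set to zero afterwards, so $\|B\|_\mu$ is bounded independently of $k$. For small $\varepsilon$, Lemma 3(a) gives

$$|v_i|\le V_1-1,\qquad |a_i|\le V_2-1,\tag{B.2}$$

with $V_2$ independent of $k$.

Take $K_0$ for the set $|v_i|\le V_1$, $|a_i|\le V_2$, and require $K_0\rho\le1$. By (B.2), the solution cannot reach the boundary of that set. The remaining states satisfy linear equations with bounded inputs. So the solution exists for all time, and (B.2) always holds.

**Step 3: velocities.** Since $\Phi(0)=0$, we can also write

$$\Phi\,(v_i^2-v^{*2})=B\tilde v_i,\qquad B=2(\Phi/s)D_{v_i}.$$

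By (A.1) and (B.2), $B=O(1)$ and $B\mathbf 1=0$. Lemma 3 now gives

$$\tilde v_i=\mathcal G\tilde v_{i-1}-J\mathcal TsWn_i,\qquad \mathcal G\text{ averaging}.\tag{B.3}$$

The operator $\mathcal G$ depends on the trajectory, but its bounds do not.

**Step 4: gaps.** Integration of $\dot d_i=\tilde v_{i-1}-\tilde v_i$ yields

$$d_i-r-hv^*=\mathcal D\tilde v_{i-1}+s^{-1}J\mathcal TsWn_i,\qquad \mathcal D=s^{-1}(1-\mathcal G).\tag{B.4}$$

Because of the factor $J$, the operator $\mathcal G$ has no discrete part. Let $\gamma$ be its kernel. By the column sum, the kernel of $\mathcal D$ is

$$1-\int_0^\theta\gamma(t-\theta+\theta',\theta')\,d\theta'=\int_\theta^\infty\gamma(t-\theta+\theta',\theta')\,d\theta'\ge0 .$$

So $\mathcal D$ is nonnegative and $O(1)$ in $\mathfrak A_{\lambda/2}$. Apply $s\mathcal D=1-\mathcal G$ to the indicator of $[-n,\infty)$ and let $n\to\infty$. This shows that $\mathcal D\mathbf 1$ is constant.

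To find the constant, take $t\le-1$, where $v_i=v^*$ and $a_i=0$. There $\mathcal G$ agrees with the time-invariant operator

$$G_*(s)=\frac{F_\varepsilon\Theta}{(s+\lambda)\Theta+\varepsilon s(sWY+2v^*\Phi)} .$$

Since $\Phi(0)=0$, this agrees with $F/(s+\lambda)$ to first order at $s=0$. Thus $\mathcal D\mathbf 1=-G_*'(0)=h$.

**Step 5: conclusion.** Both $\mathcal G$ and $\mathcal D/h$ are nonnegative with row sum one. By (B.3), (B.4) and Lemma 3(a), the distances of $v_i$ and $(d_i-r)/h$ from $[\inf v_0,\sup v_0]$ exceed the largest such distance of $v_{i-1}$ on $t\ge0$ by at most $K_1\rho$. Here $K_1$ includes the effect of the extension and is independent of $i$ and $N$. If $K\ge\max\{1,K_0,K_1\}$ and $KN\rho\le1$, the hypotheses of Step 2 hold by induction. This proves (i).

Suppose that $a_0\to0$. Then $v_0(t-\theta)-v_0(t)\to0$ for each $\theta$. By dominated convergence, $(\mathcal G-1)\tilde v_0\to0$ and $(\mathcal D-h)\tilde v_0\to0$. With $\ell_i=\limsup|v_i-v_0|$, we obtain

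$$\ell_i\le\ell_{i-1}+K_2\rho_\infty,\qquad \limsup|d_i-r-hv_0|\le h\ell_{i-1}+K_2\rho_\infty,$$

with $K_2$ independent of $i$ and $N$. This proves (ii), after enlarging $K$.

For (iii), the residuals have compact support, so $|n_i|$ is bounded by a multiple of $\rho\,\mathrm e^{-\mu t}$. By induction and the bounds in $\mathfrak A_{\lambda/2}$, each of $\tilde v_i,a_i,e_i$ is bounded by a multiple of $\rho\,\mathrm e^{-\lambda t/2}$. The deviations of the observer states are strictly proper filters in $\mathfrak A_\mu$ applied to $\tilde v_{i-1},\tilde v_i,a_i,\tilde u_i$ and the residuals. After $\tilde u_i$ is eliminated by (3), the filters remain proper, up to a time shift. So the observer states decay at the same rate, and then so does the torque deviation. ∎

## Appendix C. Proof of Theorem 2

Now $n_i=0$, and the platoon is at equilibrium for $t\le0$. Equation (B.3) proves (8) for velocities under both laws. From here on we use Law I. Thus $F_\varepsilon=F$, $\delta=\varepsilon\alpha_i/(2h)$, and $\Phi$ is divisible by $s^4$.

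**Step 1: accelerations.** Differentiating (B.1) gives (A.2) with

$$y=a_i,\qquad \psi=F\Theta a_{i-1},\qquad B=2\Phi\circ v_i .$$

By Lemma 3(a), (B.2) and Assumption 2, $\dot a_i=O(1)$. Since

$$s^3(v_i^2)=4a_i\dot a_i+2s(v_i\dot a_i),\tag{C.1}$$

the same equation also holds with $B=4(\Phi/s^2)D_{a_i}+2(\Phi/s)D_{v_i}$. By (A.1), this $B$ is $O(1)$ and has row sum zero. Lemma 3(b) proves (8) for accelerations.

**Step 2: the drag term.** Define

$$x_i=\frac1{s+\kappa}a_i,\qquad w_i=v_i-x_i .$$

Then $\dot x_i=a_i-\kappa x_i$ and $\dot w_i=\kappa x_i$. So $x_i$, $w_i$ and their derivatives are $O(1)$. Also $v_i^2=(1+s/\kappa)w_i^2+x_i^2$. Applying the identity (C.1) to $w_i$ in place of $v_i$, we get

$$s^3(v_i^2)=(2s^2+4\kappa s+4\kappa^2)(x_i\dot x_i)+2s(s+\kappa)(w_i\dot x_i).$$

The transfer function

$$\Psi=\frac{(1-Q)\Gamma}{s^3(s+\kappa)}=\frac{s(s+5\omega)\Gamma}{(s+\omega)^5(s+\kappa)}$$

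has relative degree at least three and vanishes at $0$. Therefore

$$
\begin{aligned}
&\frac{(1-Q)\Gamma}{s+\kappa}(v_i^2-v^{*2})=\mathcal Nx_i,\\
&\mathcal N=(2s^2+4\kappa s+4\kappa^2)\Psi D_{x_i}+2s(s+\kappa)\Psi D_{w_i}.
\end{aligned}\tag{C.2}
$$

By (A.1), $\mathcal N=O(1)$, and both its row and column sums are zero.

**Step 3: $e_i$ in terms of $x_{i-1}$.** Apply $\varepsilon/(s+\kappa)$ to (6). By (C.2),

$$\Theta e_i=\big[h(\Theta+2\delta s)+\varepsilon U\big]x_i,\qquad U=Y-\alpha_is+\mathcal N=O(1).\tag{C.3}$$

Both sums of $U$ equal $Y(0)=1$, whatever the vehicle's parameters.

Next apply $s/(s+\kappa)$ to (B.1). This gives (A.2) with $y=x_i$, $\psi=F\Theta x_{i-1}$ and $B=sW\mathcal N$. Here $B=O(1)$ and $B\mathbf 1=0$. By Lemma 3, $x_i=J\mathcal TF\Theta x_{i-1}$, and both sums of $\mathcal TF$ are one. Since $(\Theta+2\delta s)J=2-\Theta J$, equation (C.3) gives

$$e_i=(h+\varepsilon)\mathcal Px_{i-1},\qquad
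\mathcal P=\Theta^{-1}\,\frac{h(2-\Theta J)+\varepsilon UJ}{h+\varepsilon}\,\mathcal TF\,\Theta .\tag{C.4}$$

Conjugation by $\Theta$ only translates the time-varying coefficients. It preserves causality, norms and both sums, and it fixes time-invariant operators. Thus both sums of $\mathcal P$ are one, and by (A.3),

$$\mathcal P=(2-\Theta J+O(\varepsilon))\,(s+\lambda+O(\varepsilon))^{-1}F.\tag{C.5}$$

By Lemma 2, the impulse response of $(2-\Theta J)/(s+\lambda)$ is at least

$$(2-\|\Theta J\|_\lambda)\,\mathrm e^{-\lambda t}\ge\tfrac12\mathrm e^{-\lambda t}.$$

Since $F-1/(2h)$ is nonnegative, Lemma 1 applies to (C.5) with $L=2-\Theta J$ and $c_0=1/(4h)$. Its constants do not depend on $\varepsilon$. Hence $\mathcal P$ is averaging for small $\varepsilon$.

**Step 4: $x_{i-1}$ in terms of $e_{i-1}$.** Let $i\ge2$, and mark the quantities of vehicle $i-1$ by a subscript minus. By Lemma 2, $J'=1/(\Theta_-+2\delta_-s)$ is averaging and $O(1)$. Applying $J'$ to (C.3) for vehicle $i-1$ gives

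$$(h+\varepsilon)x_{i-1}=\mathcal VJ'\Theta_-e_{i-1},\qquad \mathcal V=(h+\varepsilon)(h+\varepsilon J'U_-)^{-1}.$$

Here $\mathcal V=1+O(\varepsilon)$, and both its sums are one. By (C.4),

$$e_i=(\mathcal P\mathcal V)\,J'\Theta_-\,e_{i-1}.$$

The operator $\mathcal P\mathcal V$ has the form (C.5) with $F+O(\varepsilon)$ as its last factor. By Lemma 1 it is nonnegative, and hence averaging. This proves (8) for spacing errors.

For $i=1$, equation (C.4) reads

$$e_1=\frac{h+\varepsilon}\kappa\,\mathcal P\,\frac\kappa{s+\kappa}\,a_0 .$$

Both operators on the right are averaging and $\kappa=6/h$. This together with (8) gives (9).

We used Lemma 3 with five bounds $\Lambda$, each independent of $k,i,N$ and the trajectory. So one threshold $k_0$ serves for the whole proof.

**Step 5: dependence on $h$.** Let $h\le1$ and $\omega=3/h$. Divide time and spacing errors by $h$, leaving velocities unchanged. Then (6) keeps its form, with headway $1$, observer parameter $3$, gain $kh^2$, delays $\phi_i/h$, and

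$$
\begin{aligned}
Y_i&=(1-Q)(\alpha_is+hb_i)+\Theta_iQ(\tau s+h),\\
\Gamma_i&=h\,(C_i/m_i)(\alpha_is+hb_i)-h\,(C/m)(\tau s+h)\Theta_i .
\end{aligned}
$$

These coefficients, and the leader's acceleration bound $h\bar a$, are bounded independently of $h$. The numbers $\alpha_i$ and condition (7) are unchanged. The value $Y_i(0)=h$ is still common to all vehicles, so the normalizing constant in Steps 3 and 4 becomes $1+\varepsilon h$ for every vehicle, with $\varepsilon$ the reciprocal of the rescaled gain. The choice of the threshold used no other information. The rescaled threshold $k_*$ can therefore be chosen independently of $h$. ∎

## Appendix D. Proof of Theorem 3

Linearize (6), whose left side is now $(k_p+k_vs)e_i$, and substitute $a_{i-1}=s^2e_i+(1+hs)a_i$. We get $Pe_i=M_ia_i$, where

$$P=k_p+k_vs+s^2H,\qquad M_i=Y_i+2v^*(1-Q)\Gamma_i/s-(1+hs)H .$$

Consequently,

$$G_{ei}=\frac{M_i}{M_{i-1}}\cdot\frac{P}{s^2M_i+(1+hs)P}.\tag{D.1}$$

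The second factor is $1-hs+o(s)$ as $s\to0$. It does not vanish for $s>0$, because $P>0$ there.

For linear vehicles under the single-observer law, $Q=-k_aS/\tau$ and

$$M_i=1+\tau_is+k_a(\tau_i/\tau-1)sS-k_a(1+hs)(1-sS).$$

Since $S(0)=0$, we have $M_i=1-k_a+(\tau_i-k_ah)s+o(s)$. This together with (D.1) proves (ii).

Under the hypothesis of (i),

$$M_i-M_{i-1}=(\tau_i-\tau_{i-1})\,s\,(1+k_aS/\tau)\ge hs,\qquad s>0 .$$

If $M_{i-1}$ has a positive zero, that zero is therefore a pole of $G_{ei}$. Otherwise $M_{i-1}>0$ on $(0,\infty)$, because it tends to $+\infty$ as $s\to+\infty$. Then $k_a\le1$, and $M_{i-1}(s)<1-k_a/2$ for small $s>0$. For sufficiently small $s>0$,

$$G_{ei}(s)\ge\Big(1+\frac{hs}{1-k_a/2}\Big)\big(1-hs+o(s)\big)>1 .$$

This proves (i).

Under (5),

$$M_i(0)=1-k_a+2v^*\Big(\frac{\beta_5}{\beta_6}+\frac{k_a\beta_1}{\tau\beta_3}\Big)\Gamma_i(0).$$

The three vehicles in (iii) give three distinct real numbers, which cannot all have the same absolute value. Place a vehicle with larger $|M_i(0)|$ directly behind one with a smaller value. Then (D.1) gives $|G_{ei}(0)|>1$. ∎
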